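\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs for Sequential Certification of Rare-Event Threshold
Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foo and Chang showed that threshold decisions certified by a simultaneous band
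remain valid at a data-dependent look, and determined how long certification
takes.  We reprove all three of their theorems with no added hypothesis.  Both
parts of the information-crossing theorem follow from one rearrangement of the
stopping inequality, read at two looks.  The normal limit for the oracle
stopping time and the second-order formula for its mean follow together from a
Schur complement inequality and Wald's identities.  This removes the Taylor
expansion, exponential concentration, and fourth-moment estimates from the
longest original proof, and shows that a finite second moment can replace
boundedness.  The validity theorem takes two sentences, but its original proof
was already immediate, and there the gain is only one of wording.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A risk model for a rare outcome is refitted as records accumulate, and each fit
may or may not place a patient's risk clearly on one side of a clinical
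threshold.  Foo and Chang \cite{foochang} call the decision certified when a
simultaneous band for the linear predictor excludes the threshold.  Their theory
asks \emph{whether a decision certified at a data-dependent look is correct, and
how many observations certification takes}.  It consists of a validity result
(their Theorem~1), a first-order information-crossing result (their Theorem~2),
and a normal limit with a mean correction for an oracle stopping time (their
Theorem~A.1 and Proposition~A.1).  We know of no later proofs of these results,
so the original ones are our point of comparison.

Each part has classical antecedents.  Classification by confidence intervals is
standard in level-set estimation \cite{gotovos}, and the one-sided nature of the
resulting errors is familiar from directional decisions \cite{kaiser,bohrer}.
Stopping once the sample size exceeds an estimate of the required size is the
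device of Chow and Robbins \cite{chowrobbins}, carried over to logistic and
generalized linear models in \cite{changmartinsek,chang}.  Farrell
\cite{farrell} studied first passage for homogeneous functions of a vector
random walk, and Chen \cite{chen} bounded mean stopping times by convexity and
Wald's equations.  Nonlinear renewal theory
\cite{laisiegmund,woodroofe,araswoodroofe,nagaizhang} gives second-order
expansions for general perturbed random walks, once slow-change, integrability,
and non-arithmeticity conditions have been checked.  We use none of that theory.
We do borrow standard techniques for stopped sums \cite{crt,gut}, and our matrix
bound is a crude form of Wielandt's inequality \cite{wangip}, which we prove
directly.

Our contribution is to replace approximations by exact rewritings of the
stopping rules.  For the information-crossing theorem, the Chow--Robbins form
merges two bracketing arguments into one and removes the balancing of error
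bounds between the variance and the margin.  For the second-order theory, the
monitored information is written as a scalar random walk minus a nonnegative
loss, and one deterministic inequality controls the loss on every sample path.
This is the largest saving.  The validity theorem follows at once from its
coverage hypothesis; we prove it in full, but claim no substantive
simplification of it.

Section~\ref{sec:method} sets up the problem and states the validity and
first-order results, and Section~\ref{sec:discussion} compares the old and new
arguments.  The second-order results are stated in Appendix~\ref{app:second}.
All proofs are in Appendix~\ref{app:proofs}, and none relies on a result of
\cite{foochang}.

\section{Methodology}
\label{sec:method}

\subsection{Model, band, and certified decision}

In rarity regime \(r\), a patient with covariates \(x\) has event probability
\[
p_r(x)=\expit\{\eta_r(x)\},\qquad
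\eta_r(x)=\gamma_r+x^\top\beta_0,\qquad
\rho_r=e^{\gamma_r}\to0.
\]
Given a log-odds threshold \(c\), the correct decision under this model is
\(\delta_r(x)=\one\{\eta_r(x)\ge c\}\).

Let \(\calN\) be a finite schedule of looks and \(\calX_0\) a set of target
profiles.  At look \(n\) the data give a fitted predictor
\(\widehat\eta_{r,n}(x)\), which includes any bias correction, a variance
estimate \(\widehat V_{r,n}(x)\), and a band \([L_n(x),U_n(x)]\).  The certified
profiles are
\[
\calC_n=\{x\in\calX_0:\ c\notin[L_n(x),U_n(x)]\}.
\]
For \(x\in\calC_n\), the certified decision \(\widehat\delta_n(x)\) is one if
\(L_n(x)>c\) and zero if \(U_n(x)<c\).  The band implemented in \cite{foochang}
is
\begin{equation}\label{eq:band}
\widehat\eta_{r,n}(x)\pm a_\alpha\sqrt{\widehat V_{r,n}(x)},\qquad
a_\alpha=\Phi^{-1}\Bigl(1-\frac{\alpha}{2|\calN||\calX_0|}\Bigr).
\end{equation}

\subsection{Theoretical properties}

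\subsubsection{Information scaling}

Let the \(X_{ri}\) be independent copies of a covariate vector \(X\), put
\(\widetilde X=(1,X^\top)^\top\), and write
\(\bm I_{r,n}=\sum_{i\le n}p_r(X_{ri})\{1-p_r(X_{ri})\}
\widetilde X_{ri}\widetilde X_{ri}^\top\).

\begin{proposition}[Effective information]
\label{prop:info}
Suppose \(\E[e^{X^\top\beta_0}\|\widetilde X\|^2]<\infty\), and let
\(\bm J=\E[e^{X^\top\beta_0}\widetilde X\widetilde X^\top]\).  Then
\(\bm I_{r,n}/(n\rho_r)\to\bm J\) in mean, and hence in probability, as
\(r,n\to\infty\).
\end{proposition}

This is Proposition~3 of \cite{foochang} without its assumed triangular-array
law of large numbers.

\subsubsection{Validity at a selected look}

\begin{theorem}[Decision certification; Theorem 1 of \cite{foochang}]
\label{thm:cert}
Assume that, with probability at least \(1-\alpha\), one has
\(\eta_r(x)\in[L_n(x),U_n(x)]\) for all \((n,x)\in\calN\times\calX_0\).  Let
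\(S\in\calN\cup\{\infty\}\) depend on the data in any way.  Then, with
probability at least \(1-\alpha\), either \(S=\infty\) or
\(\widehat\delta_S(x)=\delta_r(x)\) for all \(x\in\calC_S\).
\end{theorem}

Since \(S\) is arbitrary, this covers both the whole-population rule and the
decision-targeted rule of \cite{foochang}.  For the band \eqref{eq:band}, only
one tail at each look and profile can cause a wrong decision.

\begin{corollary}[The Bonferroni band]
\label{cor:half}
Suppose \(|\calN|\) and \(|\calX_0|\) are fixed, and that
\(\{\widehat\eta_{r,n}(x)-\eta_r(x)\}/\widehat V_{r,n}(x)^{1/2}
\xrightarrow{d}N(0,1)\) at each monitored pair as \(r\to\infty\).  The
probability that \eqref{eq:band} certifies any wrong decision at any look is at
most \(\alpha/2+o(1)\).
\end{corollary}

\subsubsection{Time to pointwise certification}

Now let the profile \(x_r\), threshold \(c_r\), schedule \(\calN_r\), and
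critical value \(a_{\alpha,r}>0\) vary with \(r\).  We omit the argument \(x_r\).
A look \(n\in\calN_r\) is \emph{eligible} if \(n\ge n_{\min,r}\).  For a margin
\(m_r=|\eta_r-c_r|>0\) and a variance constant \(v_r>0\), set
\(n_{\star,r}=a_{\alpha,r}^2v_r/(\rho_rm_r^2)\).  With \(\inf\emptyset=\infty\),
the oracle and actual certification times are
\begin{align*}
T^{\mathrm{or}}_r&=\inf\bigl\{n\text{ eligible}:\
 m_r>a_{\alpha,r}\widehat V_{r,n}^{1/2}\bigr\},\\
\widehat T_r&=\inf\bigl\{n\text{ eligible}:\
 |\widehat\eta_{r,n}-c_r|>a_{\alpha,r}\widehat V_{r,n}^{1/2}\bigr\}.
\end{align*}

\begin{theorem}[Information crossing; Theorem 2 of \cite{foochang}]
\label{thm:rate}
Let \(n_{\min,r}\le n_{\star,r}\) for all large \(r\).  For each
\(\epsilon\in(0,1)\), suppose that there is a first look
\(u_r(\epsilon)\ge(1+\epsilon)n_{\star,r}\), that
\(u_r(\epsilon)/n_{\star,r}\to1+\epsilon\), and that
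\begin{equation}\label{eq:variance}
\max_{\text{eligible }n\le u_r(\epsilon)}
\Bigl|\frac{n\rho_r\widehat V_{r,n}}{v_r}-1\Bigr|\xrightarrow{p}0.
\end{equation}
Then \(T^{\mathrm{or}}_r/n_{\star,r}\xrightarrow{p}1\).  Moreover,
\(\widehat T_r/n_{\star,r}\xrightarrow{p}1\) for any predictor that satisfies,
for each \(\epsilon\in(0,1)\),
\begin{equation}\label{eq:predictor}
\max_{\text{eligible }n\le u_r(\epsilon)}
\frac{|\widehat\eta_{r,n}-\eta_r|}{m_r}\xrightarrow{p}0.
\end{equation}
\end{theorem}

\begin{remark}[Hypotheses that are not needed]
The original statement assumes \(n_{\min,r}/n_{\star,r}\to0\), which implies our
first condition.  It also assumes \(n_{\star,r}\to\infty\) and
\(n_{\min,r}\rho_r\to\infty\).  These help in verifying \eqref{eq:variance} for
a particular estimator, but play no part in the implication.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The original proof of Theorem~\ref{thm:rate} makes four comparisons: an early
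and a late one for each of the two times.  The second pair uses the reverse
triangle inequality and a compatible choice of bounds for the two errors.  Our
proof keeps the bracketing principle, but places both errors in a single factor
and treats the oracle as an error-free predictor.  What remains is one chain of
inequalities.

In the second-order theory the method itself changes.  Foo and Chang expand the
information near its mean, and must then show that the remainder, and the paths
on which the expansion fails, contribute nothing at the stopping time.
Lemma~\ref{lem:schur} holds on all paths, including those with singular
information, so neither task arises.  Table~\ref{tab:compare} lists the
replacements.  Most of the saving concerns the mean formula; the original normal
limit is short once the expansion is available.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:second}.}
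\label{tab:compare}
\begin{tabularx}{\textwidth}{lXX}
\toprule
task & Appendix B.4 of \cite{foochang} & present proof\\
\midrule
linearization & Taylor expansion with cubic remainder & exact Schur complement\\
size of the stopping time & exponential concentration and a deterministic lower
bound & Doob's \(L^2\) inequality\\
uniform integrability & fourth moments and tail bounds & Wald's second identity\\
stopped remainder & third moments and an exceptional event & no remainder\\
overshoot & derivative and condition-number bounds &
Lemma~\ref{lem:schur} one step before stopping\\
\bottomrule
\end{tabularx}
\end{table}

The statistical scope is that of \cite{foochang}.  Correctness refers to the
working model, and the second-order results concern true information weights.
We obtain no rate for the decision-targeted population rule.

\appendix
\numberwithin{equation}{section}

\section{Second-order theory for the oracle stopping time}
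\label{app:second}

Fix the regime, a vector \(z\ne0\), and a critical value \(a_\alpha>0\).  In the
logistic model \(z\) is the target profile with a leading one, and the matrices
below are \(W_i=p(X_i)\{1-p(X_i)\}\widetilde X_i\widetilde X_i^\top\).

\begin{assumption}[Bounded information increments]
\label{ass:bounded}
\(W_1,W_2,\ldots\) are i.i.d.\ bounded symmetric positive semidefinite matrices
of fixed size, with positive definite mean \(J\).
\end{assumption}

Put \(I_n=\sum_{i\le n}W_i\), \(u=J^{-1}z\), and \(q=z^\top J^{-1}z\).  Let
\(V_n=z^\top I_n^{-1}z\) and \(K_n=q/V_n\), with \(V_n=\infty\) and \(K_n=0\)
when \(I_n\) is singular.  For a half-width \(h>0\), put
\(n_0=a_\alpha^2q/h^2\).  The stopping time and its overshoot are
\[
N_h=\inf\{n\ge1:a_\alpha\sqrt{V_n}\le h\}=\inf\{n\ge1:K_n\ge n_0\},
\qquad O_h=K_{N_h}-n_0.
\]
We keep the constants of \cite{foochang}:
\[
\zeta^2=\Var(u^\top W_1u),\qquad \kappa^2=\zeta^2/q^2,\qquad
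\delta=u^\top\E[(W_1-J)J^{-1}(W_1-J)]u.
\]

\begin{theorem}[Oracle stopping time; Theorem A.1 and Proposition A.1 of
\cite{foochang}]
\label{thm:second}
Under Assumption~\ref{ass:bounded}, as \(h\downarrow0\),
\[
\frac{N_h}{n_0}\to1\ \text{almost surely},\qquad
\frac{N_h-n_0}{\sqrt{n_0}}\xrightarrow{d}N(0,\kappa^2),\qquad
\E O_h=O(1),
\]
where \(\kappa=0\) is allowed, and
\begin{equation}\label{eq:mean}
\E N_h=n_0+\frac{\delta}{q}-\frac{\zeta^2}{q^2}+\E O_h+o(1).
\end{equation}
In particular, \(\E O_h\) may be replaced by its limit whenever that limit
exists.
\end{theorem}

\begin{proposition}[Unbounded increments]
\label{prop:unbounded}
Theorem~\ref{thm:second} remains true if boundedness is replaced by
\(\E\|W_1\|^2<\infty\).
\end{proposition}

\begin{remark}[Interpretation]
The proof identifies \(\delta/q-\zeta^2/q^2\) as the limiting mean information
lost to the nuisance directions.  It is therefore nonnegative, and it vanishes
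in dimension one.  Proposition~\ref{prop:unbounded} admits all covariates with
four moments, including the Gaussian design simulated in Section~3 of
\cite{foochang}.
\end{remark}

\section{Proofs}
\label{app:proofs}

Norms are Euclidean for vectors and Frobenius for matrices.

\subsection{Effective information}

Let \(Y(x)=e^{x^\top\beta_0}\widetilde x\widetilde x^\top\).  The \(i\)th summand
of \(\bm I_{r,n}/\rho_r\) is
\(Y(X_{ri})(1+\rho_re^{X_{ri}^\top\beta_0})^{-2}\), so
\[
\E\Bigl\|\frac{\bm I_{r,n}}{n\rho_r}-\bm J\Bigr\|
\le\E\bigl[\|Y(X)\|\{1-(1+\rho_re^{X^\top\beta_0})^{-2}\}\bigr]
+\E\Bigl\|\frac1n\sum_{i\le n}Y(X_{ri})-\bm J\Bigr\|.
\]
The first term depends only on \(r\) and tends to zero by dominated convergence.
The second depends only on \(n\) and tends to zero by the \(L^1\) law of large
numbers.  This proves Proposition~\ref{prop:info}.\qed

\subsection{Decision certification}

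\paragraph{Proof of Theorem~\ref{thm:cert}.}
For \(x\in\calC_n\), the function \(t\mapsto\one\{t\ge c\}\) equals
\(\widehat\delta_n(x)\) throughout \([L_n(x),U_n(x)]\).  On the coverage event
we may take \(t=\eta_r(x)\) for all \(n\) and \(x\) at once, in particular for
\(n=S<\infty\).\qed

\paragraph{Proof of Corollary~\ref{cor:half}.}
A wrong certification at \((n,x)\) requires \(U_n(x)<\eta_r(x)\) if
\(\delta_r(x)=1\), and \(L_n(x)>\eta_r(x)\) if \(\delta_r(x)=0\).  Which case
applies is not random, and each event has probability
\(\alpha/(2|\calN||\calX_0|)+o(1)\).  Sum over the pairs.\qed

\subsection{Information crossing}

\paragraph{Proof of Theorem~\ref{thm:rate}.}
Drop the index \(r\).  The time \(T^{\mathrm{or}}\) is \(\widehat T\) for the
predictor \(\widehat\eta_n\equiv\eta\), which satisfies \eqref{eq:predictor}, so
it suffices to treat \(\widehat T\).  After squaring, its stopping inequality is
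exactly
\[
\frac{n}{n_\star}>F_n,\qquad
F_n=\frac{n\rho\widehat V_n}{v}
\Bigl(1+\frac{\widehat\eta_n-\eta}{\eta-c}\Bigr)^{-2},
\]
with \(F_n=\infty\) if \(\widehat\eta_n=c\).  Fix \(\epsilon\); the look
\(u=u(\epsilon)\) is eligible for large \(r\).  By \eqref{eq:variance} and
\eqref{eq:predictor}, with probability tending to one, \(|F_n-1|<\epsilon\) at
all eligible \(n\le u\).  On this event \(u/n_\star\ge1+\epsilon>F_u\), so
\(\widehat T\le u\) and
\begin{equation}\label{eq:chain}
1-\epsilon<F_{\widehat T}<\frac{\widehat T}{n_\star}
\le\frac{u}{n_\star}\longrightarrow1+\epsilon.
\end{equation}
Since \(\epsilon\) is arbitrary, the theorem follows.\qed

\begin{remark}[Coarse schedules]
The fineness of the schedule enters only through the limit in \eqref{eq:chain}.
Suppose the other hypotheses hold for one \(\epsilon\), and that no look lies
strictly between \((1-\epsilon)n_\star\) and \((1+\epsilon)n_\star\), as may
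happen on a geometric grid.  The inequalities in \eqref{eq:chain} then give
\(T^{\mathrm{or}}=\widehat T=u\) with probability tending to one.
\end{remark}

\subsection{The oracle stopping time}

\paragraph{Coordinates and the information loss.}
Choose an orthogonal matrix \(Q\) such that \(P=QJ^{-1/2}\) satisfies
\(Pz=\sqrt q\,e_1\).  Replacing \(W_i\) by \(PW_iP^\top\) and \(z\) by \(Pz\)
preserves Assumption~\ref{ass:bounded} and leaves \(V_n,q,\zeta^2,\delta\)
unchanged.  We may therefore assume that \(J\) is the identity \(\Id\) and that
\(z=u=\sqrt q\,e_1\).  Separate the first coordinate by writing
\[
I_n=\begin{pmatrix}S_n&M_n^\top\\M_n&G_n\end{pmatrix},\qquad
A_n=I_n-n\,\Id,\qquad D_n=S_n-K_n.
\]
The scalar \(S_n\) is a random walk with bounded increments
\(\xi_i=(W_i)_{11}\ge0\) of mean one.  The first column of \(A_n\) consists of
\(S_n-n\) and \(M_n\).  Since \(\delta/q=\E\|A_1e_1\|^2\), the constants become
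\begin{equation}\label{eq:constants}
\kappa^2=\Var\xi_1,\qquad \delta/q-\zeta^2/q^2=\E\|M_1\|^2.
\end{equation}
When \(I_n\) is nonsingular, \(K_n=1/(I_n^{-1})_{11}\), and block inversion gives
\begin{equation}\label{eq:schur}
D_n=M_n^\top G_n^{-1}M_n.
\end{equation}
In dimension one, the right-hand side is read as zero.

\begin{lemma}[Pathwise bounds]
\label{lem:schur}
For every \(n\ge0\),
\[
n-\|A_n\|\le K_n\le S_n\le n+\|A_n\|,\qquad S_nD_n\le9\|A_n\|^2.
\]
\end{lemma}

\begin{proof}
Put \(a=\|A_n\|\), so that the eigenvalues of \(I_n\) lie in \([n-a,n+a]\).  The
first claim follows from
\(\lambda_{\min}(I_n)\le K_n\le S_n\le\lambda_{\max}(I_n)\), which holds also
when \(I_n\) is singular.  If \(n\le2a\), then \(S_nD_n\le S_n^2\le9a^2\).  If
\(n>2a\), then \(I_n\) is nonsingular, \(G_n\succeq(n-a)\Id\), and
\eqref{eq:schur} gives \(S_nD_n\le(n+a)a^2/(n-a)\le3a^2\).
\end{proof}

\paragraph{Standard facts.}
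Let \(\sigma^2=\E\|A_1\|^2\).  For stopping times \(T,T'\ge0\) with finite means,
\begin{equation}\label{eq:wald}
\E S_T=\E T,\qquad
\E\|A_T-A_{T'}\|^2=\sigma^2\E|T-T'|,\qquad
\E\max_{n\le T}\|A_n\|^2\le4\sigma^2\E T.
\end{equation}
The first is Wald's identity.  The second is Wald's second identity; it holds
because the terms of \(\sum_i(\one\{i\le T\}-\one\{i\le T'\})(W_i-\Id)\) are
orthogonal in \(L^2\).  The third is Doob's \(L^2\) inequality for the
submartingale \(\|A_{n\wedge T}\|\).

We also use the following fact \cite[Theorems 3.5 and 3.6]{billingsley}.  If
nonnegative integrable variables \(Y_j\) converge in distribution to an
integrable \(Y\), then \(\E Y_j\to\E Y\) if and only if \((Y_j)\) is uniformly
integrable.  It is applied along an arbitrary sequence \(h\downarrow0\).

\paragraph{Proof of Theorem~\ref{thm:second}.}
Write \(N=N_h\) and \(H=\max_{n\le N}\|A_n\|\).

\emph{Size of \(N\).}  The strong law and the lemma give \(K_n/n\to1\) almost
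surely.  Thus \(N\) is finite and tends to infinity, and
\(K_{N-1}<n_0\le K_N\) yields both \(N/n_0\to1\) and \(|N-n_0|\le1+H\).  The
bounded time \(T=N\wedge j\), \(j\ge1\), also satisfies \(K_{T-1}<n_0\).  By the
lemma and \eqref{eq:wald},
\[
\E T\le n_0+1+2\sigma\sqrt{\E T}\le n_0+1+2\sigma^2+\tfrac12\E T.
\]
Letting \(j\to\infty\) gives \(\E N=O(n_0)\), and hence
\begin{equation}\label{eq:size}
\E H^2=O(n_0),\qquad \E|N-n_0|=O(\sqrt{n_0}).
\end{equation}

\emph{Overshoot.}  If \(S_{N-1}>n_0\), the lemma gives
\(S_{N-1}-n_0<D_{N-1}\le9H^2/n_0\).  So in all cases
\begin{equation}\label{eq:overshoot}
0\le O_h\le S_N-n_0\le\xi_N+9H^2/n_0.
\end{equation}
Since \(\xi_N\) is bounded, both \(\E O_h\) and \(\E(S_N-n_0)\) are \(O(1)\).

\emph{Normal limit.}  By \eqref{eq:wald} and \eqref{eq:size},
\(\E\|A_N-A_{\lceil n_0\rceil}\|^2=o(n_0)\).  The ordinary central limit theorem
therefore gives \(A_N/\sqrt{n_0}\xrightarrow{d}Z\), where \(Z\) is a centered
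Gaussian matrix with the covariance of \(A_1\).  Consequently
\[
\frac{N-n_0}{\sqrt{n_0}}=\frac{(S_N-n_0)-(A_N)_{11}}{\sqrt{n_0}}
\xrightarrow{d}-Z_{11}\sim N(0,\kappa^2).
\]

\emph{Mean.}  Wald's identity gives the exact formula
\[
\E N=\E S_N=n_0+\E O_h+\E D_N.
\]
The matrix \(I_N\) is nonsingular and \(G_N/n_0\to\Id\) almost surely, so
\eqref{eq:schur} gives \(D_N\xrightarrow{d}\sum_{j\ge2}Z_{j1}^2\).  The variables
\(\|A_N\|^2/n_0\) converge in distribution to \(\|Z\|^2\), and their means
\(\sigma^2\E N/n_0\) converge to \(\sigma^2=\E\|Z\|^2\).  They are thus uniformly
integrable.  So is \(D_N\), because \(S_N\ge n_0\) and the lemma give
\(0\le D_N\le9\|A_N\|^2/n_0\).  Hence
\[
\E D_N\longrightarrow\E\sum_{j\ge2}Z_{j1}^2=\E\|M_1\|^2,
\]
and \eqref{eq:constants} proves \eqref{eq:mean}.\qed

\paragraph{Proof of Proposition~\ref{prop:unbounded}.}
Beyond ensuring \(\sigma^2<\infty\), boundedness was used only to show that the
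finite quantity \(y=\E(S_N-n_0)=\E N-n_0\) is \(O(1)\).  Put \(b=\E\xi_1^2\) and
\(T_0=\inf\{n:S_n\ge n_0\}\le N\).  Lorden's inequality \cite{lorden} states
that, for a random walk with i.i.d.\ nonnegative increments of mean one and
second moment \(b\), the mean excess at first passage over any positive level is
at most \(b\).  Thus \(\E(S_{T_0}-n_0)\le b\).  Also
\(\E T_0=\E S_{T_0}\ge n_0\), so Wald's identity for the squares gives
\[
\E[\xi_N^2\one\{N>T_0\}]\le\E\sum_{T_0<i\le N}\xi_i^2=b\,\E(N-T_0)\le by.
\]
Use Lorden's bound on \(\{N=T_0\}\), and \eqref{eq:overshoot} with the
Cauchy--Schwarz inequality on \(\{N>T_0\}\).  This gives
\(y\le b+\sqrt{by}+9\E H^2/n_0\), so \(y=O(1)\) by \eqref{eq:size}.\qed

\end{document}
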